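# Contextual Linear Bandits under Noisy Features: The Cost of the Bayesian Oracle beyond Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual linear bandits in which features are seen only through Gaussian noise and random erasures, and regret is measured against the Bayesian oracle. We allow the feature distribution to be any unknown distribution on a ball, convolved with an unknown and possibly zero Gaussian. The noise covariance is also unknown. The oracle is then a nonparametric function of $d$ variables, yet we show that it can be learned with no curse of dimensionality. For a fixed number of arms, the regret is $\tilde O(d^{1/3}T^{2/3})$ without missing entries and $\tilde O(d^{1/4}T^{3/4})$ with them. The second rate is minimax for every fixed missing probability and every horizon $T\ge d$ that is polynomial in $d$. The first is minimax for $d\le T\le d^4$, and a lower bound of $T^{2/3}$ holds at all polynomial horizons. The exponents differ because Gaussian noise forces a margin condition on the oracle, which missing entries destroy.

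## 1 INTRODUCTION

In a contextual linear bandit, an agent repeatedly chooses among arms described by feature vectors, and the mean reward is linear in the chosen vector. When the features are observed exactly, the optimal regret over $T$ rounds grows as $\sqrt T$ (Chu et al., 2011; Abbasi-Yadkori et al., 2011). In applications, however, features are often measured with error, perturbed for privacy, or incomplete.

Kim et al. (2023) modeled this situation by adding Gaussian noise to each feature vector and keeping each entry with probability $p$. Their benchmark is the *Bayesian oracle*, which knows every distribution but sees only what the agent sees. For Gaussian features and $K$ arms, they obtained the regret bound $\tilde O(d\sqrt T+d^2p^{-3/2}\sqrt{T/K}+d/(p^4K))$. They left two questions open: how to go beyond Gaussian features, and how to prove lower bounds against this oracle.

In this paper, we address both questions for a nonparametric class of feature distributions. The class contains their Gaussian model and every distribution on the unit ball. We find that the oracle is learnable with regret polynomial in $d$, that $\sqrt T$ is no longer the correct rate, and that noise and missing entries lead to different exponents.

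**Related work.** Most results against a posterior-mean benchmark assume that the posterior is given (Kirschner and Krause, 2019) or belongs to a Gaussian family (Kim et al., 2023; Park and Faradonbeh, 2024; Jose and Moothedath, 2024). Jang et al. (2022) and Guo et al. (2023) correct estimates of the reward parameter for missing and noisy covariates. Dasarathy et al. (2026) obtain $\sqrt T$ regret, and a lower bound, for noiseless low-rank features with missing entries. Yan et al. (2025) learn a nonparametric imputation from auxiliary complete data, at a Hölder rate whose exponent deteriorates with the dimension. We use no complete data, and our exponents do not depend on $d$.

Learning a posterior mean from noisy samples is the empirical Bayes problem (Efron, 2011; Saha and Guntuboyina, 2020; Chen and Wu, 2026). With known noise, sub-Gaussian priors and fixed $d$, the optimal squared error is of order $(\log n)^{d+1}/n$ (Liu, 2026). This gives no guarantee when $n$ is polynomial in $d$. For scalar measurements, Coey and Hung (2022) showed that the regret of selection is quadratic in the estimation error. Section 3 establishes a high-dimensional counterpart of this effect.

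We borrow several tools:

- fitting Gaussian mixtures through one-dimensional projections, used for finitely many components by Doss et al. (2023) and Bui (2026);
- the integration by parts behind score matching (Hyvärinen, 2005);
- Maurey's sampling argument (Pisier, 1981; Li and Barron, 1999);
- the use of independence to obtain fast rates in ranking (Clémençon et al., 2008);
- hiding a subspace by matching its covariance to the background (Diakonikolas et al., 2017).

Our $T^{3/4}$ upper bound combines standard tools. The main new ingredients are Lemmas 1 and 4 and the lower-bound constructions.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\partial_b=b^\top\nabla$. Unless stated otherwise, $\|f\|_q$ is the $L^q$ norm under the law of one observed feature vector. With $\rho,\kappa$ as in (1) below, $C$ denotes a constant depending only on $\kappa$, and $a\lesssim b$ means $a\le e^{C\rho^2}b$. The notation $\tilde O$ hides this factor and powers of $\log(KT)$.

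## 2 PROBLEM STATEMENT

There are $K\ge2$ arms, and the horizon satisfies $T\ge d\ge2$. Independently for each arm $a$ and time $t$, the true and observed features are
$$z_{a,t}=\nu_{a,t}+g_{a,t},\qquad x_{a,t}=(z_{a,t}+\varepsilon_{a,t})\circ m_{a,t}.$$
Here $\nu\sim G$, $g\sim\mathcal N(0,\Sigma_f)$ and $\varepsilon\sim\mathcal N(0,\Sigma_n)$. The mask $m$ has i.i.d. Bernoulli($p$) entries, $\circ$ is the entrywise product, and the four vectors are independent. The agent sees all $x_{a,t}$, plays $a_t$, and receives $y_t=z_{a_t,t}^\top\theta^\star+\eta_t$. The $\eta_t$ are i.i.d., centered, $1$-sub-Gaussian and independent of the features.

Put $\Sigma=\Sigma_f+\Sigma_n$. For known $\rho\ge1$ and $\kappa\ge2$, we assume that $|\theta^\star|\le1$ and
$$G(\{|\nu|\le\rho\})=1,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I.\tag{1}$$
The agent does not know $G,\Sigma_f,\Sigma_n,\theta^\star$ or $p$. A point mass $G$ gives the model of Kim et al. (2023), except that we do not remove outlying arms. Taking $\Sigma_f=0$ gives arbitrary bounded features.

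We call a pair $P'=(G',\Sigma')$ *admissible* if it satisfies (1). We also write $P'$ for the law $G'*\mathcal N(0,\Sigma')$ and for its density. The true pair is $P$. Every admissible law satisfies
$$\mathbb E_{P'}e^{u^\top x}\le e^{\rho|u|+\kappa|u|^2/2}.\tag{2}$$
Hence every fixed moment of $a^\top x$ with $|a|\le1$, and of $e^{u^\top x}$ with $|u|\le C\rho$, is $\lesssim1$. The same holds after masking, conditionally on the mask.

**Objective function.** Let $\mu(x)=\mathbb E[z^\top\theta^\star\mid x]$. The Bayesian oracle maximizes $\mu$, so the regret is
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_a\mu(x_{a,t})-\mu(x_{a_t,t})\Big].$$
Let $R^\star(T)$ be its minimax value over all instances with the given $d,K,p,\rho,\kappa$.

**Challenges.** Consider $z=(w_1w_2,w_1,w_2)$ with independent uniform signs $w_1,w_2$, and take $\Sigma_n=I$ and $\theta^\star=e_1$. A Gaussian model with the same mean and covariance ranks arms by $x_1$. The true oracle uses
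$$\mu(x)=\tanh\big(x_1+\operatorname{artanh}(\tanh x_2\tanh x_3)\big),$$
and it uses $\tanh x_2\tanh x_3$ when only $x_1$ is missing. The Gaussian rule therefore has linear regret. In general, the oracle depends on moment tensors of every order. We also cannot deconvolve directly, because $\Sigma_n$ is unknown.

**Contribution.** For fixed $K,p,\rho,\kappa$ and any fixed $A\ge1$, we prove the following.

| | Upper bound, all $T\ge d$ | Lower bound, large $d$ |
|---|---|---|
| $p=1$ | $\tilde O(d^{1/3}T^{2/3})$ | $\Omega(d^{1/3}T^{2/3})$ for $T\le d^4$, and $\Omega(T^{2/3})$ for $T\le d^A$ |
| $0<p<1$ | $\tilde O(d^{1/4}T^{3/4})$ | $\Omega(d^{1/4}T^{3/4})$ for $T\le d^A$ |

When $p=1$ and the signal variance is constant, the regret improves to $\tilde O(\sqrt{dT})$. The lower bound for $p<1$ holds even at constant signal variance. We also show that the factor $e^{C\rho^2}$ in the upper bounds is necessary, up to the value of $C$.

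## 3 NOISY FEATURES WITHOUT MISSING ENTRIES

In this section $p=1$.

**Bayesian oracle strategy.** Define $Q=\Sigma^{-1}$, $b_n=\Sigma_n\theta^\star$, $\gamma^\star=Qb_n$, and
$$\ell_\nu(x)=\exp\big(\nu^\top Qx-\tfrac12\nu^\top Q\nu\big),\qquad D=\int\ell_\nu\,dG.$$
Primes denote the same quantities for another admissible pair. The following is a form of Tweedie's formula.

**Proposition 1.** *The oracle maximizes*
$$\mu(x)=x^\top\theta^\star+\partial_{b_n}\log P(x)=x^\top(\theta^\star-\gamma^\star)+\frac1{D(x)}\int\nu^\top\gamma^\star\,\ell_\nu(x)\,dG.$$

*Proof.* Gaussian conditioning gives $\mathbb E[\varepsilon\mid x,\nu]=\Sigma_nQ(x-\nu)$. The posterior law of $\nu$ is $\ell_\nu\,dG/D$, and $\nabla\log P(x)=-Q(x-\mathbb E[\nu\mid x])$. Substitute these into $z=x-\varepsilon$. ∎

Define the *signal variance* $v=\operatorname{Var}_G(\nu^\top\gamma^\star)$. When $\Sigma_f=0$, this is simply $\operatorname{Var}(z^\top\theta^\star)$. The next lemma shows that near-ties are rare for every $G$, including discrete ones.

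**Lemma 1.** *If $v>0$, every interval $J$ of length $|J|>0$ satisfies $\mathbb P(\mu(x)\in J)\lesssim|J|/v$.*

*Proof.* Differentiating the formula in Proposition 1 gives
$$\partial_{b_n}\mu(x)=\theta^{\star\top}(\Sigma_n-\Sigma_nQ\Sigma_n)\theta^\star+\operatorname{Var}(\nu^\top\gamma^\star\mid x).$$
The first term equals $\operatorname{Var}(\varepsilon^\top\theta^\star\mid g+\varepsilon)\ge0$. The second equals
$$\frac1{2D^2}\iint\big((\nu-\tilde\nu)^\top\gamma^\star\big)^2\,\ell_\nu\ell_{\tilde\nu}\,dG(\nu)\,dG(\tilde\nu).$$
Apply Jensen's inequality under the probability measure $((\nu-\tilde\nu)^\top\gamma^\star)^2dG\,dG/(2v)$. The second term is then at least $v/\omega(x)$, where $\omega=D^2e^{\kappa\rho^2-u^\top x}$ for a fixed $u$ with $|u|\le2\kappa\rho$.

Choose a smooth $\psi$ with $0\le\psi\le2|J|$ and bounded derivative $\psi'\ge\mathbf 1_J$. Integration by parts gives
$$v\,\mathbb P(\mu\in J)\le\mathbb E[\omega\,\partial_{b_n}(\psi\circ\mu)]=-\mathbb E\big[\psi(\mu)\,\omega\,(\partial_{b_n}\log\omega+\partial_{b_n}\log P)\big].$$
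We have $|\partial_{b_n}\log\omega|\le C\rho$ and $|\partial_{b_n}\log P|\le|x^\top\gamma^\star|+C\rho$. By (2), the right side is $\lesssim|J|$. ∎

**Algorithm and regret analysis.** The algorithm uses the observed features to build a finite list of candidate oracles. It uses the rewards only to choose among them.

> **Algorithm 1.** Play any arm at $t=1$. For $n=1,2,4,\dots$ with $n<T$:
>
> 1. Build a finite list $\mathcal F_n$ of functions from $x_{1,1},\dots,x_{1,n}$.
> 2. In rounds $n<t\le\min(2n,T)$, run a fresh copy of EXP4 (Auer et al., 2002). Expert $f\in\mathcal F_n$ recommends $\arg\max_af(x_{a,t})$. Rewards are clipped to $[-Y,Y]$, where $Y=C\rho\sqrt{\log(KT)}$.

We now define the list for $p=1$. An *atom of degree $k$ and frequency $r$* is a function
$$x\mapsto e^{u^\top x}\prod_{i=1}^{j}a_i^\top x,\qquad 0\le j\le k,\quad |a_i|\le1,\quad |u|\le r.$$
Let $\Phi$ be the set of atoms of degree $2$ and frequency $8\kappa\rho$. Let $\Phi_T\subset\Phi$ be the subset whose parameters lie in $1/T$-nets of their balls.

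For each $\phi\in\Phi_T$, compute a median-of-means estimate $\hat\phi$ of $\mathbb E_P\phi$. For a large enough $C_1=C_1(\kappa)$, define
$$\mathcal C_n=\Big\{P'\text{ admissible}:\max_{\phi\in\Phi_T}|\mathbb E_{P'}\phi-\hat\phi|\le\delta_n\Big\},\qquad\delta_n=e^{C_1\rho^2}\sqrt{\frac{d\log T}n}.$$
If this set is empty, replace it by the set of all admissible pairs.

Let $\lambda=(\theta,b,\gamma,\gamma_0)$ range over a $1/T$-net of $\{|\theta|\le1,\ |b|\le\kappa,\ |\gamma|\le\kappa^2,\ |\gamma_0|\le\kappa^2\rho\}\subset\mathbb R^{3d+1}$. For each $\lambda$, let $P_\lambda$ minimize
$$\tau_\lambda(P')=|Q'b-\gamma|+\int|\nu^\top Q'b-\gamma_0|\,dG'$$
over the compact set $\mathcal C_n$. The list consists of the functions $f_\lambda(x)=x^\top\theta+\partial_b\log P_\lambda(x)$. Thus, for each direction $b$, we keep a plausible model whose score in that direction is as close as possible to a given affine function.

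**Theorem 1.** *When $p=1$, Algorithm 1 achieves, without knowing $v$,*
$$R(T)=\tilde O\Big(K^2\sqrt{dT}+K^2\min\big\{(vd)^{1/4}T^{3/4},\ \sqrt{dT/v}\big\}\Big).$$
*In particular, $R(T)=\tilde O(K^2d^{1/3}T^{2/3})$ uniformly over all instances.*

*Proof sketch.* The list has logarithmic size $\tilde O(d)$, so EXP4 costs $\tilde O(\sqrt{KdT})$. Integration by parts bounds the squared error of a score by a difference of expectations of atoms. The total weight of these atoms is controlled by $\tau_\lambda$, which is about $\sqrt v$ at the correct $\lambda$. Some candidate therefore has squared error $\epsilon^2\approx\delta_n\sqrt v$. By Lemma 1, its regret per round is about $\min\{\epsilon,\epsilon^2/v\}\le\delta_n^{2/3}$. Appendix A.2 gives the full proof.

**Tightness of the regret bound.** The following is proved in Appendices A.4–A.6.

**Theorem 2.** *Let $p=1$, and fix $K\ge2$ and $A\ge1$. There is $c>0$ such that, for all large $d$:*

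*(a) $R^\star(T)\ge c\,d^{1/3}T^{2/3}$ if $d\le T\le d^4$.*

*(b) $R^\star(T)\ge c\,T^{2/3}$ if $d\le T\le d^A$.*

*Both hold with $|z|\le1$ and $\theta^\star$ known. In (b), $\Sigma_n=I$ is also known.*

## 4 NOISY FEATURES WITH MISSING ENTRIES

**Bayesian oracle strategy.** Let $S$ be the set of observed entries of $x$. Let $Q_S$ be $(\Sigma_{S,S})^{-1}$, padded with zeros to a $d\times d$ matrix. Define $\ell_\nu$ and $D$ as before, with $Q_S$ in place of $Q$, and put $b_f=\Sigma_f\theta^\star$.

**Proposition 2.** *The oracle maximizes*
$$\mu=\frac ND,\qquad N=\int\mu_\nu\ell_\nu\,dG,\qquad\mu_\nu(x)=\nu^\top\theta^\star+b_f^\top Q_S(x-\nu).\tag{3}$$

*Proof.* Gaussian conditioning gives $\mathbb E[z^\top\theta^\star\mid x,\nu]=\mu_\nu(x)$. Average this over the posterior $\ell_\nu\,dG/D$. ∎

Lemma 1 moved $x$ in the direction $b_n$. That direction may now be hidden, as in the example of Section 2, so the margin argument no longer applies.

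**Algorithm and regret analysis.** We run Algorithm 1 with a different list. Let $M=\lceil\sqrt{n/d}\rceil$ and $Z=n^{-1}\sum_{t\le n}x_{1,t}x_{1,t}^\top$. Let $\nu_1,\dots,\nu_M$, $\theta$, $b$ and $q$ range over $1/T$-nets of the balls of radii $\rho$, $1$, $\kappa$ and of the interval $[1,T]$, respectively. The number $q$ is a guess for $1/p$.

For each such choice, let $G'$ be the empirical distribution of the $\nu_i$. Obtain $\Sigma'$ by clipping to $[\kappa^{-1},\kappa]$ the eigenvalues of
$$q^2Z-(q^2-q)\operatorname{diag}(Z)-\frac1M\sum_i\nu_i\nu_i^\top.$$
The first two terms are the mask correction also used by Kim et al. (2023). Add to $\mathcal F_n$ the function (3) computed from $(G',\Sigma',\theta,b)$.

**Theorem 3.** *For every $p\in(0,1]$, Algorithm 1 with this list achieves*
$$R(T)=\tilde O\big(Kd^{1/4}T^{3/4}+Kp^{-2}\sqrt{dT}\big).$$

*Proof sketch.* Replacing $G$ by $M$ sampled points changes the oracle by about $M^{-1/2}$, whatever the dimension. Searching over these points costs $\tilde O(\sqrt{KnMd})$, and our choice of $M$ balances the two terms. Appendix A.3 gives the full proof.

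**Tightness of the regret bound.** The leading term does not involve $p$, and it is optimal for every fixed missing probability.

**Theorem 4.** *Fix $p\in(0,1)$, $K\ge2$ and $A\ge1$. There is $c>0$ such that, for all large $d$ and $d\le T\le d^A$,*
$$R^\star(T)\ge c\,d^{1/4}T^{3/4}.$$
*This holds with $|z|\le1$ and $v=1/4$, even if $p$, $\theta^\star$ and $\Sigma_n=I$ are known.*

The proof is in Appendices A.4 and A.5. By Theorem 1, the same instances admit regret $\tilde O(\sqrt{dT})$ when nothing is missing. On these instances, any fixed rate of missing entries raises the exponent from at most $1/2$ to $3/4$.

**Algorithm efficiency.** Both lists have size at least exponential in $d$. Our results concern statistical difficulty, and we make no claim of computational efficiency.

## 5 DISCUSSION ON EXTENSIONS

In Section 4, we may let $\Sigma'$ range over a $1/T$-net of the admissible matrices instead of estimating it. This adds $Cd^2\log T$ to $\log|\mathcal F_n|$ and removes the only use of the Bernoulli assumption in Appendix A.3. The regret becomes $\tilde O(Kd^{1/4}T^{3/4}+d\sqrt{KT})$ for i.i.d. masks with *any* unknown distribution, provided they are independent of the features and the noise.

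The bound on the radius cannot be removed, as we prove in Appendix A.7.

**Proposition 3.** *Fix $K\ge2$ and $p\in(0,1]$. There are $c,\rho_0>0$ such that $R^\star(T)\ge cT$ whenever $\rho_0\le\rho\le\sqrt{d-1}$ and $T\le e^{c\rho^2}$.*

Together with Theorem 3, this shows that a bound of the form $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ is possible exactly when $\rho=O(\sqrt{\log d})$.

## 6 CONCLUSION

The Bayesian oracle for noisy features can be learned without a parametric feature model, without knowing the noise covariance, and with regret polynomial in the dimension. Among such bounds, the optimal exponent of $T$ is $2/3$ under noise alone and $3/4$ when entries are also missing.

**Limitation:** For $p=1$ and $T>d^4$, our bounds leave a gap of at most $d^{1/3}$, up to logarithms. The lower bounds cover horizons polynomial in $d$, and not the limit $T\to\infty$ at fixed $d$. We have not determined the dependence on $K$; in particular, the constant in Theorem 4 contains $(1-p)^K$. We do not know whether the rates can be attained in polynomial time.

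## A APPENDIX

### A.1 Two lemmas for Algorithm 1

Let $\Delta(f)$ be the expected one-round regret of playing $\arg\max_af(x_a)$. Conditional Jensen and (2) give $\|\mu\|_4\lesssim1$, so $\Delta(f)\lesssim K$ for every $f$.

**Lemma 2.** *With the sum taken over epochs,*
$$R(T)\le\tilde O(K)+\sum_n\Big(\tilde O\big(\sqrt{nK\log|\mathcal F_n|}\big)+n\,\mathbb E\min_{f\in\mathcal F_n}\Delta(f)\Big).$$

*Proof.* Over $n$ rounds with rewards in $[0,1]$, EXP4 has expected regret at most $\sqrt{2nK\log|\mathcal F_n|}$ against each expert (Lattimore and Szepesvári, 2020, Theorem 18.1). Apply this to the rescaled clipped rewards, conditionally on the earlier epochs. Every potential reward has mean at most $\rho$ in absolute value and is $C\rho$-sub-Gaussian. Clipping therefore changes the expected reward of any policy by at most $1/T$ per round. ∎

**Lemma 3.** *We have $\Delta(f)\le K\|f-\mu\|_1$. If $\mu(x)$ has density at most $\Lambda$, then also $\Delta(f)\le8K^2\Lambda\|f-\mu\|_2^2$.*

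*Proof.* Put $e_a=|f(x_a)-\mu(x_a)|$. If the oracle plays $a$ and $f$ plays $a'\ne a$, the loss is at most $e_a+e_{a'}$. This proves the first claim. By considering the larger of these two errors, the loss is also at most
$$\sum_{i\ne j}2e_i\,\mathbf 1\{|\mu(x_i)-\mu(x_j)|\le2e_i\}.$$
The arms are independent, so given $x_i$ the indicated event has probability at most $4\Lambda e_i$. ∎

### A.2 Proof of Theorem 1

The next lemma compares two scores without requiring $\Sigma'$ to be close to $\Sigma$.

**Lemma 4.** *Let $P'$ be admissible and let $\lambda=(\theta,b,\gamma,\gamma_0)$ be as in Section 3. Put $f=x^\top\theta+\partial_b\log P$ and $f'=x^\top\theta+\partial_b\log P'$. Then*
$$\|f-f'\|_2^2\lesssim\big(\tau_\lambda(P)+\tau_\lambda(P')\big)\sup_{\phi\in\Phi}|\mathbb E_P\phi-\mathbb E_{P'}\phi|.$$

*Proof.* Say that a function has *mass* at most $\tau$ if it is an integral of atoms against a signed measure of total variation at most $\tau$. Under products, masses multiply, while degrees and frequencies add. Applying $\partial_b$ at degree $k$ and frequency $r$ multiplies the mass by at most $|b|(k+r)$.

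The functions $D$ and $D'$ have degree $0$, frequency $\kappa\rho$ and mass at most $1$. With $f_0=x^\top(\theta-\gamma)+\gamma_0$, we have
$$(f-f_0)D=\int\big[x^\top(\gamma-Qb)+\nu^\top Qb-\gamma_0\big]\ell_\nu\,dG.$$
This has degree $1$, frequency $\kappa\rho$ and mass at most $\tau_\lambda(P)$. The same holds with primes. Hence
$$H:=(f-f')DD'=[(f-f_0)D]D'-[(f'-f_0)D']D$$
has degree $1$, frequency $2\kappa\rho$ and mass at most $\tau:=\tau_\lambda(P)+\tau_\lambda(P')$. Similarly, $f'D'$ has degree $1$, frequency $\kappa\rho$ and mass $\lesssim1$.

Jensen's inequality gives $DD'\ge e^{u^\top x-\kappa\rho^2}$, where $u=Q\int\nu\,dG+Q'\int\nu\,dG'$ satisfies $|u|\le2\kappa\rho$. Set $h=HDD'e^{-2u^\top x}$. Then, pointwise,
$$h\,(f-f')=(f-f')^2(DD')^2e^{-2u^\top x}\ge e^{-2\kappa\rho^2}(f-f')^2.\tag{4}$$

Now define $F=h\,x^\top\theta-\partial_bh-hf'$. Since $hf'=HD(f'D')e^{-2u^\top x}$, the function $F$ has degree $2$, frequency $8\kappa\rho$ and mass $\lesssim\tau$.

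All these functions grow at most exponentially, and $P,P'$ have Gaussian tails. Integration by parts thus gives
$$\mathbb E_P[h\,x^\top\theta-\partial_bh]=\mathbb E_P[hf],\qquad\mathbb E_{P'}[h\,x^\top\theta-\partial_bh]=\mathbb E_{P'}[hf'].$$
It follows that $\mathbb E_{P'}F=0$ and
$$\mathbb E_P[h(f-f')]=\mathbb E_PF-\mathbb E_{P'}F\lesssim\tau\sup_{\phi\in\Phi}|\mathbb E_P\phi-\mathbb E_{P'}\phi|.$$
Combining this with (4) proves the lemma. ∎

We now prove the theorem. For a variable of variance $V$ and $n\ge C\log(1/\beta)$, median-of-means has error at most $C\sqrt{V\log(1/\beta)/n}$ with probability $1-\beta$ (Lugosi and Mendelson, 2019). Take $\beta=1/(T|\Phi_T|)$, so that $\log(1/\beta)\le Cd\log(\rho T)$. By (2), $\mathbb E_P\phi^2\lesssim1$ on $\Phi$. If $n$ is too small for this estimator, set $\hat\phi=0$, whose error is then at most $\delta_n$. In either case, $P$ satisfies the constraints defining $\mathcal C_n$ with probability at least $1-1/T$. We work on this event.

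By (2), $\mathbb E_{P'}\phi$ is Lipschitz in the parameters of $\phi$, with constant $\lesssim1$ for every admissible $P'$. Since $1/T\le\delta_n$,
$$\sup_{\phi\in\Phi}|\mathbb E_P\phi-\mathbb E_{P'}\phi|\lesssim\delta_n\qquad\text{for all }P'\in\mathcal C_n.$$

Let $\lambda$ be the net point nearest to $(\theta^\star,b_n,\gamma^\star,\mathbb E\,\nu^\top\gamma^\star)$. By minimality,
$$\tau_\lambda(P_\lambda)\le\tau_\lambda(P)\le\sqrt v+C\rho/T.$$
Proposition 1 and (2) give $\|\mu-x^\top\theta-\partial_b\log P\|_2\lesssim1/T$. Lemma 4 therefore yields
$$\|f_\lambda-\mu\|_2^2\lesssim\delta_n(\sqrt v+\delta_n).$$

If $\sqrt v\le\delta_n$, Lemma 3 gives $\Delta(f_\lambda)\lesssim K\delta_n$. Otherwise, Lemmas 1 and 3 give
$$\Delta(f_\lambda)\lesssim K^2\min\{\delta_n^{1/2}v^{1/4},\ \delta_nv^{-1/2}\}.$$
The failure event adds $\lesssim K/T$ to $\mathbb E\min_f\Delta(f)$. Since $\log|\mathcal F_n|=\tilde O(d)$, summing over epochs in Lemma 2 proves the first bound. The second follows from $\min\{a,b\}\le a^{2/3}b^{1/3}$ and $T\ge d$. ∎

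### A.3 Proof of Theorem 3

We may assume $p\ge1/T$, since the bound is otherwise trivial. The epochs with $n<d$ cost $\lesssim Kd$ in total, so fix $n\ge d$.

Consider any candidate $f=N'/D'$, with $Z$ held fixed. Jensen's inequality gives $1/D'\le\int(\ell'_\nu)^{-1}dG'$, so $\|1/D'\|_4\lesssim1$ by (2). Since $f-\mu=\{(N'-N)-\mu(D'-D)\}/D'$, Hölder's inequality gives
$$\|f-\mu\|_1\lesssim\|N'-N\|_2+\|D'-D\|_2.\tag{5}$$

*Sampling the prior.* Let $G_M$ be the empirical distribution of $M$ independent draws from $G$. Define $N_M,D_M$ from $G_M$ and the true remaining parameters. We have $\|\ell_\nu\|_2+\|\mu_\nu\ell_\nu\|_2\lesssim1$ uniformly in $\nu$. By independence of the draws,
$$\mathbb E\Big[\|N_M-N\|_2^2+\|D_M-D\|_2^2+\Big\|\int\nu\nu^\top d(G_M-G)\Big\|_F^2\Big]\lesssim\frac1M.$$
Fix a realization satisfying this bound. Round its points, and also $\theta^\star$, $b_f$ and $1/p$, to their nets. This specifies a candidate $f\in\mathcal F_n$.

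*Estimating the covariance.* A direct calculation gives
$$p^{-2}\mathbb EZ-(p^{-2}-p^{-1})\operatorname{diag}(\mathbb EZ)=\Sigma+\int\nu\nu^\top dG.$$
Every unit projection of $x$ has sub-Gaussian norm at most $C\rho$. Bernstein's inequality on a $1/4$-net of the sphere gives $\mathbb E\|Z-\mathbb EZ\|\lesssim\sqrt{d/n}$ (Vershynin, 2018, Sections 4.6–4.7). By Weyl's inequality, clipping at most doubles the distance to $\Sigma$. Hence $\epsilon:=\|\Sigma'-\Sigma\|+1/T$ satisfies
$$\mathbb E\epsilon\lesssim M^{-1/2}+p^{-2}\sqrt{d/n}.$$

*Perturbing the parameters.* For every $S$, we have $\|Q_S\|,\|Q_S'\|\le\kappa$ and $\|Q'_S-Q_S\|\le\kappa^2\epsilon$. Given $S$, both $\mu_\nu$ and $\log\ell_\nu$ are affine in $x$. Passing to the candidate's parameters changes their constant terms, and their coefficient vectors in Euclidean norm, by $\lesssim\epsilon$. The inequality $|e^s-e^t|\le|s-t|(e^s+e^t)$, Hölder's inequality and (2) now give
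$$\|N'-N_M\|_2+\|D'-D_M\|_2\lesssim\epsilon.$$

By (5) and Lemma 3, $\mathbb E\Delta(f)\lesssim K(M^{-1/2}+p^{-2}\sqrt{d/n})$. Finally, $\log|\mathcal F_n|=\tilde O(Md)$ and $\sqrt{n/d}\le M\le2\sqrt{n/d}$. Lemma 2 completes the proof. ∎

### A.4 A general lower bound

All hard instances have $\Sigma_f=0$, $\theta^\star=e_1$ and $\eta_t\sim\mathcal N(0,1)$. They are indexed by a uniformly random array of signs $U$, and have the form
$$z=(\alpha s,w),\qquad\Sigma_n=\operatorname{diag}(1,\Sigma_U).$$
Here $0<\alpha\le1/2$, $w\in\mathbb R^{d-1}$, and $s$ is a uniform sign for every $U$. Write $z+\varepsilon=(\xi_0,\xi)$.

Given $U$ and $s$, write the density of $\xi$ relative to the standard Gaussian measure $\varphi$ as $D_U+sN_U$. **From now on, norms and inner products of functions refer to standard Gaussian measure.** Let $S$ be the random set of observed entries of $\xi$, and put $N_{U,S}=\mathbb E_\varphi[N_U\mid\xi_S]$.

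Let $\mathcal D$ consist of $KT$ copies of $(y,\xi_0,\xi)$ that are independent given $U$, where $y=\alpha s+\eta$. Define
$$\bar N=\mathbb E[N_U\mid\mathcal D],\qquad\sigma=\mathbb E\|N_{U,S}\|_1,\qquad\bar\sigma=\mathbb E\|\bar N\|_1.$$

**Lemma 5.** *Every algorithm satisfies both*
$$\mathbb E_UR(T)\ge T\alpha\Big(\frac\sigma2-K\bar\sigma-K\alpha\Big)\quad\text{and}\quad\mathbb E_UR(T)\ge(1-p)^KT\alpha\Big(\frac\sigma2-K\bar\sigma\Big).$$

*Proof.* Fix a round. Consider the rule that plays arm 1 if $N_{U,S}>0$ at that arm, and arm 2 otherwise. Arm 2 is independent of this decision and has mean reward zero. Since $\int N_{U,S}\,d\varphi=0$, the rule earns $\alpha\,\mathbb E\int(N_{U,S})_+d\varphi=\alpha\sigma/2$. The oracle earns at least as much.

Now fix an arm $a$. The event $\{a_t=a\}$ is determined by that arm's $(\xi_0,\xi)$, fewer than $KT$ other samples, the masks and the algorithm's random seed. Pad the other samples to a copy of $\mathcal D$, and condition on it, the masks and the seed. Let $\phi_\pm$ be the densities of $\mathcal N(\pm\alpha,1)$ and put $\bar D=\mathbb E[D_U\mid\mathcal D]$. The conditional mean of $s_a\mathbf 1\{a_t=a\}$ is at most
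$$\iint\Big|\frac{\phi_+-\phi_-}2\bar D+\frac{\phi_++\phi_-}2\bar N\Big|\,d\xi_0\,d\varphi\le\alpha+\|\bar N\|_1.$$
Summing over arms and rounds proves the first bound.

For the second, restrict to the event that the first entry is missing in all $K$ arms. This event has probability $(1-p)^K$, and regret outside it is nonnegative. The oracle bound is unchanged. The agent's decision no longer depends on $\xi_0$, so integrating out $\xi_0$ first removes the term $\alpha$. ∎

We bound $\bar\sigma$ as follows. Let $U'$ be a second draw from the posterior given $\mathcal D$, and let $\mathcal I=I(U;\mathcal D)$. Then
$$\bar\sigma^2\le\mathbb E\|\bar N\|_2^2=\mathbb E\langle N_U,N_{U'}\rangle.\tag{6}$$
Suppose that $\log\mathbb Ee^{tF}\le V_0+t^2V/2$ for all $t>0$ when the two arguments of $F$ are independent and uniform. Since $I(U;U')\le\mathcal I$, the Donsker–Varadhan inequality gives, as in Xu and Raginsky (2017),
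$$\mathbb EF(U,U')\le\inf_{t>0}\frac{\mathcal I+V_0+t^2V/2}{t}=\sqrt{2V(\mathcal I+V_0)}.\tag{7}$$
One sample of $\mathcal D$ has density
$$L_U=e^{-\alpha^2}\big[\cosh(\alpha(y+\xi_0))D_U+\sinh(\alpha(y+\xi_0))N_U\big]\tag{8}$$
relative to standard Gaussian measure. Its two summands are orthogonal, with squared norms $\cosh(2\alpha^2)\|D_U\|_2^2$ and $\sinh(2\alpha^2)\|N_U\|_2^2$. For any fixed density $L_0$, we have $\mathcal I\le KT\,\mathbb E\chi^2(L_U\,\|\,L_0)$.

Below, $d'=\lfloor(d-1)/2\rfloor$, and unused coordinates of $w$ are zero.

### A.5 Proofs of Theorem 4 and Theorem 2(b)

*Construction.* Let $k=\lceil A\rceil$, $r\le d'$ and $\Sigma_U=I$. Fix distinct $k$-element sets $J_1,\dots,J_M\subset[d']$. We will take $M=O(d^{A/2})$, so such sets exist for large $d$. Let $U\in\{\pm1\}^{M\times r}$, and let $u_i$ be its $i$-th row divided by $2\sqrt r$.

To generate a feature, draw a uniform $i\in[M]$ and independent uniform signs $\zeta_0$ and $(\zeta_j)_{j\in J_i}$. Set
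$$w=\Big(\frac1{2\sqrt k}\sum_{j\in J_i}\zeta_je_j,\ \zeta_0u_i\Big),\qquad s=\zeta_0\prod_{j\in J_i}\zeta_j.$$
Then $|w|^2=1/2$ and $|z|\le1$. Writing $\xi''$ for the second block of $\xi$,
$$N_U(\xi)=\frac{e^{-1/4}}M\sum_i\sinh(u_i^\top\xi'')\prod_{j\in J_i}\sinh\frac{\xi_j}{2\sqrt k}.$$

*The oracle's signal.* In $N_{U,S}$, the $i$-th term vanishes unless $J_i\subset S$. In that case, $u_i$ is restricted to $S$ and the factor $e^{-1/4}$ can only increase. Call the resulting term $t_i$. Since $|\sinh t|\ge|t|$ and $\mathbb E|(u_i)_S|\ge p/2$, we have $\mathbb E|t_i|\ge c(k,p)/M$, where the expectation is over $S$ and $\xi\sim\varphi$.

Condition on $U$, $S$, $\xi''$ and the absolute values of the first block. Then $\sum_it_i$ is a polynomial of degree $k$ in the signs of the first block, with distinct monomials. Every such polynomial satisfies $\|f\|_2\le e^k\|f\|_1$ (O'Donnell, 2014, Theorem 9.22). Therefore, for some $c_0=c_0(k,p)\in(0,1]$,
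$$\sigma\ge e^{-k}\,\mathbb E\Big(\sum_it_i^2\Big)^{1/2}\ge\frac{e^{-k}}{\sqrt M}\sum_i\mathbb E|t_i|\ge\frac{c_0}{\sqrt M}.$$

*The agent's signal.* The densities of $\mathcal N(w,I)$ and $\mathcal N(w',I)$ have inner product $e^{w^\top w'}$. Averaging over the signs kills all terms with different indices, so
$$\langle N_U,N_{U'}\rangle=\frac{\sinh^k(1/(4k))}{M^2}\,F,\qquad F=\sum_i\sinh(u_i^\top u_i').$$
When $U,U'$ are independent, the summands of $F$ are independent, symmetric, and bounded in absolute value by $2|u_i^\top u_i'|$. Hence $\mathbb Ee^{tF}\le\prod_i\mathbb E\cosh(2t\,u_i^\top u_i')\le e^{t^2M/(8r)}$. By (6) and (7),
$$\bar\sigma^2\le\frac1M\sqrt{\frac{\mathcal I}{Mr}}.\tag{9}$$

*Information.* Take $L_0=\mathbb EL_U$. This is a Gaussian location mixture whose locations $(\alpha s,\alpha s,w)$ are centered and have norm at most $1$. Jensen's inequality gives $L_0\ge e^{-1/2}$. Also, $L_U$ is an average of $M$ independent functions, one for each row of $U$, each of squared norm at most $e$. Thus
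$$\mathcal I\le KTe^{1/2}\,\mathbb E\|L_U-L_0\|_2^2\le5KT/M.$$
If $r=1$, then $D_U$ does not depend on $U$, $\mathbb EN_U=0$ and $\|N_U\|_2^2\le1/M$. In this case (8) improves the bound to $\mathcal I\le5KT\alpha^2/M$.

*Theorem 4.* Take $\alpha=1/2$, $r=d'$ and $M=\lceil C_0\sqrt{T/d}\rceil$. Then $v=1/4$ and $\mathcal I/(Mr)\le20K/C_0^2$. For large $C_0=C_0(K,p,A)$, (9) gives $K\bar\sigma\le c_0/(4\sqrt M)$. The second bound in Lemma 5 yields
$$\mathbb E_UR(T)\ge\frac{(1-p)^Kc_0T}{8\sqrt M}\ge c\,d^{1/4}T^{3/4}.\qquad∎$$

*Theorem 2(b).* Take $r=1$, $M=\lceil C_0T^{1/3}\rceil$ and $\alpha=c_0/(8K\sqrt M)$. Then $\mathcal I/M\le T/M^3\le C_0^{-3}$. For large $C_0$, we again have $K\bar\sigma\le c_0/(4\sqrt M)$. The first bound in Lemma 5 yields
$$\mathbb E_UR(T)\ge\frac{c_0^2T}{64KM}\ge c\,T^{2/3}.\qquad∎$$

### A.6 Proof of Theorem 2(a)

We choose the noise covariance so that the mean and covariance of $\xi$ reveal almost nothing about $U$. In this subsection, the constants in $O(\cdot)$ are absolute.

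*Construction.* Let $r\le d'$, $U\in\{\pm1\}^{d'\times r}$, $W=U/\|U\|$ and $\beta=1/(16r)$. Independently of $s$, draw $\zeta\sim\mathcal N(0,I_r)$ conditioned on $|\zeta|^2\le4r$. Set
$$w=\sqrt\beta\,(\zeta,\ sW\zeta),\qquad\Sigma_U=I-\Gamma,\qquad\Gamma=\beta\operatorname{diag}(I_r,WW^\top),$$
where $\Gamma$ is padded with zeros. Then $|w|^2\le1/2$, and (1) holds.

Without the conditioning on $\zeta$, the law of $\xi$ given $s$ would be exactly
$$\mathcal N(0,I+sB),\qquad B=\beta\begin{pmatrix}0&W^\top\\W&0\end{pmatrix}.$$
For fixed $w$, the density of $\mathcal N(w,I-\Gamma)$ has squared norm
$$\det(I-\Gamma^2)^{-1/2}e^{w^\top(I+\Gamma)^{-1}w}\le2e^{|\zeta|^2/(8r)}.$$
The discarded event has probability at most $e^{-r/2}$. By Cauchy–Schwarz, the conditioning changes $D_U$ and $N_U$ by $O(e^{-r/4})$ in $L^2$.

*Inner products.* The densities of $\mathcal N(0,I+B)$ and $\mathcal N(0,I+B')$ have inner product $\det(I-BB')^{-1/2}$. The matrix $BB'$ has rank at most $2r$ and norm at most $\beta^2$. Hence
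$$-\tfrac12\log\det(I\mp BB')=\pm t+O(r^{-3}),\qquad t=\beta^2\operatorname{tr}(W^\top W'),\quad|t|\le1/r.$$
Including the conditioning error, we obtain
$$\langle N_U,N_{U'}\rangle=t+O(r^{-3}),\qquad\|D_U\|_2^2=1+O(r^{-2}).$$
If $\alpha^2\le1/r$, then (8) with $L_0=1$ gives $\mathcal I\le KT\,\mathbb E(\|L_U\|_2^2-1)=O(KT/r^2)$.

*The agent's signal.* Since $\|U\|\ge\sqrt{d'}$, we have $|t|\le\beta^2|\operatorname{tr}(U^\top U')|/d'$. Apply (7) to $F=|\operatorname{tr}(U^\top U')|$, with $V=rd'$ and $V_0=1$. By (6),
$$\bar\sigma^2\le\frac1r\sqrt{\frac{\mathcal I+1}{rd'}}+O(r^{-3}).\tag{10}$$

*The oracle's signal.* Devroye et al. (2018, Theorem 1.1) show that
$$\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_i\lambda_i^2\big)^{1/2}\Big\},$$
where the $\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$. Applied to $I\pm B$, this gives $\|N_U\|_1\ge\|B\|_F/100-O(e^{-r/4})$. Moreover, $\|B\|_F=\beta\sqrt{2rd'}/\|U\|$, and $\mathbb E\|U\|=O(\sqrt{d'})$ (Vershynin, 2018, Theorem 4.4.5). Since $p=1$, Jensen's inequality gives $\sigma\ge c_0/\sqrt r$ for all large $r$, with an absolute $c_0\in(0,1]$.

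*Choice of parameters.* Take $r=\lceil C_0(T/d)^{1/3}\rceil$ and $\alpha=c_0/(8K\sqrt r)$. Then $r\ge C_0$ and $\mathcal I/(rd')=O(K/C_0^3)$. For large $C_0=C_0(K)$, (10) gives $K\bar\sigma\le c_0/(4\sqrt r)$. Lemma 5 yields
$$\mathbb E_UR(T)\ge\frac{c_0^2T}{64Kr}\ge c\,d^{1/3}T^{2/3}.$$
The requirement $r\le d'$ holds when $T\le c_1d^4$, for some $c_1=c_1(K)>0$. When $c_1d^4<T\le d^4$, apply the bound to the first $\lfloor c_1d^4\rfloor$ rounds. ∎

### A.7 Proof of Proposition 3

Let $n=\lfloor\rho^2\rfloor$ and $M=\lceil e^{pn/100}\rceil$. Choose $w_1,\dots,w_M\in\{\pm\frac12\}^n$ so that any two of the $2M$ points $\pm w_i$ differ in at least $n/4$ coordinates. By Hoeffding's inequality, a random choice fails with probability at most $M^2e^{-n/8}$, which is less than $1$ for large $n$.

Let $U\in\{\pm1\}^M$ and $\Sigma_U=I$. Draw a uniform index $i$ and a uniform sign $\zeta$, and set $w=\zeta w_i$ and $s=\zeta U_i$. Then $|z|\le\rho$.

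By the union and Bhattacharyya bounds, maximum likelihood fails to recover $w$ from $\xi_S$ with probability at most
$$2M(1-p+pe^{-1/8})^{n/4}\le2Me^{-pn/40}\le1/4$$
for large $n$. Since $U$ and $w$ determine $s$, we get $\sigma=\mathbb E\big|\mathbb E[s\mid U,S,\xi_S]\big|\ge1/2$.

On the other hand, $N_U=M^{-1}\sum_iU_iN_i$ for fixed functions with $\|N_i\|_1\le1$. Even if the sampled indices are revealed along with $\mathcal D$, the sign $U_i$ remains uniform unless $i$ was drawn. Hence
$$\bar\sigma\le\frac1M\sum_i\mathbb E\big|\mathbb E[U_i\mid\mathcal D]\big|\le\frac{KT}M.$$
Take $\alpha=1/(16K)$. For $T\le M/(16K^2)$, Lemma 5 gives $\mathbb E_UR(T)\ge T/(128K)$. This range contains all $T\le e^{c\rho^2}$ when $c$ is small and $\rho_0$ is large. ∎
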